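# The Price of Essential Parts in Boolean Matrix Factorization: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belohlavek and Trnecka associated with a Boolean matrix $I$ its essential part $\mathcal E(I)$ and proved that the Boolean rank of $\mathcal E(I)$ bounds that of $I$ from above. Their algorithm GreEss obtains factors of $I$ by extending maximal rectangles of $\mathcal E(I)$. We determine what this approach loses in the worst case. Among matrices of Boolean rank at most $k$, the largest Boolean rank of the essential part is $(1+o(1))\binom{k}{\lfloor k/2\rfloor}$. If the factors must extend maximal rectangles of $\mathcal E(I)$ but are otherwise chosen optimally, an exact decomposition takes $\Theta(2^k/\sqrt k)$ factors in the worst case. If a fraction $\delta$ of the 1s may stay uncovered, it takes $2^{\Theta(\sqrt{k\log(1/\delta)})}$ factors, for large $k$ and $2^{-k}\le\delta\le 1/2$. Finally, for exact decomposition of matrices with at most $n$ rows and columns, the worst-case approximation ratio of GreEss is $\Theta(n)$, however ties are broken.

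## 1. Introduction

Boolean matrix factorization (BMF) asks for a small set of all-1 rectangles that cover the 1s of a matrix $I$. Belohlavek and Trnecka [5] showed that, when maximal rectangles are used, it suffices to cover certain 1s. These form the *essential part* $\mathcal E(I)$. They derived the estimate $\operatorname{rank}_B(I)\le\operatorname{rank}_B(\mathcal E(I))$ and proposed to use the maximal rectangles of $\mathcal E(I)$ as seeds from which factors are grown. Their algorithm GreEss does this greedily and performs well in experiments.

This raises three questions. How accurate is the rank estimate? How many factors does the restriction to seeds cost, if the search among them is perfect? And what does GreEss itself guarantee?

We answer each question by matching upper and lower bounds. The estimate can be as large as the middle binomial coefficient of the true rank, and this is asymptotically exact. An optimal search among the seeds improves this worst case by at most a constant factor. For approximate decompositions the answer is different. Covering a fixed proportion of the 1s, say 99%, in a matrix of rank $k$ takes $2^{\Theta(\sqrt k)}$ factors grown from seeds in the worst case, and we determine the exponent up to a constant factor for all errors between $2^{-k}$ and $1/2$. These lower bounds concern the search space, so no better search procedure avoids them. Lastly, GreEss can return $\Omega(n\log n)$ factors for a matrix with at most $n$ rows and columns and Boolean rank $O(\log n)$, which is the worst possible up to a constant factor.

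## 2. Preliminaries and Related Work

### 2.1. Notation and Basic Notions

Let $I$ be a Boolean matrix with row set $X$ and column set $Y$, and let $\|I\|$ be its number of 1s. A *rectangle in $I$* is a set $C\times D$ of entries equal to 1. The *Boolean rank* $\operatorname{rank}_B(I)$ is the least number of rectangles in $I$ that cover all its 1s. When comparing rows by containment, we identify a row with the set of columns in which it has a 1, and dually for columns.

For $C\subseteq X$, let $C^\uparrow$ be the set of columns that have 1s in all rows of $C$. Define $D^\downarrow$ dually. A *concept* of $I$ is a pair $\langle E,F\rangle$ with $E^\uparrow=F$ and $F^\downarrow=E$, that is, a maximal rectangle. Its *extent* is $E$ and its *intent* is $F$. Arrows always refer to $I$.

We use two facts from [5, Lemmas 1 and 2].

- For a rectangle $C\times D$ in $I$, the *interval* $\mathcal I_{C,D}$ consists of the concepts $\langle E,F\rangle$ with $C\subseteq E$ and $D\subseteq F$. It is non-empty, and each of its members covers $C^{\uparrow\downarrow}\times D^{\downarrow\uparrow}$.
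- An entry $\langle i,j\rangle$ is *essential*, meaning $\mathcal E(I)_{ij}=1$, if and only if $I_{ij}=1$, no row properly contained in row $i$ contains $j$, and no column properly contained in column $j$ contains $i$.

A *seed* is a concept of $\mathcal E(I)$. A concept of $I$ is *seeded* if it lies in $\mathcal I_{C,D}$ for some seed $\langle C,D\rangle$. Every factor returned by GreEss is seeded. Let $s_\delta(I)$ be the least number of seeded concepts that cover all but at most $\delta\|I\|$ of the 1s of $I$. By [5, Theorems 1 and 3],

$$\operatorname{rank}_B(I)\le s_0(I)\le \operatorname{rank}_B(\mathcal E(I)).\tag{1}$$

We study the worst cases

$$e(k)=\max_{\operatorname{rank}_B(I)\le k}\operatorname{rank}_B(\mathcal E(I)),\qquad s(k,\delta)=\max_{\operatorname{rank}_B(I)\le k}s_\delta(I).$$

Put $M_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. We write $\log$ for the binary logarithm and $[P]$ for the truth value of $P$. The *intersection matrix* of two families of subsets of a $k$-element set has a 1 wherever the two sets meet. Its Boolean rank is at most $k$.

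### 2.2. Related Work

The sufficiency of the essential entries was also noted by Ganter and Glodeanu [10]. An example in [5] shows that $e(3)\ge4$, and we know of no earlier result on the growth of $e(k)$ or $s(k,\delta)$. Later work uses essential entries iteratively [4], or removes 1s by related rules [2]. Examples on which the earlier algorithm GreConD is suboptimal appear in [14].

Approximating the Boolean rank within $n^{1-\varepsilon}$ is NP-hard [8]. This gives a conditional lower bound for GreEss. It does not bound $e(k)$ or $s(k,\delta)$, whose definitions allow unlimited computation. Taking one factor per distinct column achieves ratio $O(n/\log n)$; see [9].

Our constructions for exact decompositions use middle layers of the Boolean lattice, as does the classical computation of the Boolean rank of the complement of the identity matrix [7]. The upper bound on $e(k)$ uses the following theorem of Kleitman [16]: *a family of subsets of a $k$-element set with no three distinct members satisfying $A\cup B=C$ has at most $(1+o(1))M_k$ members.*

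Our results on approximations connect seeds with the communication complexity of set disjointness under product distributions. Babai, Frankl and Simon [3] introduced the hard instances with sets of size about $\sqrt k$, and the method of shrinking the ground set by removing disjoint sets. The method was refined in [6]. The exponent $\sqrt{k\log(1/\delta)}$ is known in that setting; see Hunter, Milojević, Sudakov and Tomon [12, 13], and also [1]. Lemma 1 below combines the shrinking step of [3, 6] with a halving step in the spirit of Håstad and Wigderson [11]. We prove it in full because we need a variant that finds the first common element and measures the error relative to the number of intersecting pairs.

## 3. Essential Parts and Seeded Factors

### 3.1. The Rank of the Essential Part

**Theorem 1.** *For $k\ge2$ we have $e(k)\ge\binom{k}{\lceil k/2\rceil+1}$. Moreover, $e(k)=(1+o(1))M_k$ as $k\to\infty$.*

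*Proof.* We begin with the upper bound. Let the rectangles $X_t\times Y_t$, $t=1,\dots,k$, cover the 1s of $I$. For a row $i$, let $A_i$ be the set of all $t$ such that row $i$ contains $Y_t$. Row $i$ is the union of these $Y_t$, so distinct rows correspond to distinct sets $A_i$.

If three distinct such sets satisfy $A_i=A_{i'}\cup A_{i''}$, then row $i$ is the union of two smaller rows and has no essential entry. By Kleitman's theorem, at most $(1+o(1))M_k$ distinct rows have essential entries. Identical rows of $I$ are identical in $\mathcal E(I)$, so this number bounds $\operatorname{rank}_B(\mathcal E(I))$.

For the lower bound, put $b=\lceil k/2\rceil$. Let $I$ be the intersection matrix whose rows are all $b$-element sets $R\subseteq\{1,\dots,k\}$ and whose columns are all non-empty sets $T\subseteq\{1,\dots,k\}$ with

$$|T|=\max\{1,\;k-b+1-\min T\}.$$

We establish three properties.

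(a) *The rows are pairwise incomparable.* It suffices to find, for every $R$ and every $t\notin R$, a column that contains $t$ and avoids $R$. If $t\ge k-b$, take $\{t\}$. Otherwise $\{t,\dots,k\}\setminus R$ has at least $k-b+1-t$ elements, so it includes a column with minimum $t$.

(b) *Column $T'$ is contained in column $T$ if and only if $T'\subseteq T$.* Sufficiency is clear. If $t\in T'\setminus T$, then $|T|\le k-b$ gives a $b$-element set that contains $t$ and avoids $T$.

(c) *The union of the sets $T'\subsetneq T$ that index columns is $T\setminus\{\min T\}$.* No such $T'$ contains $\min T$, because the minimum of a column determines its size. Suppose $|T|\ge2$, put $i=\min T$, and let $j$ be the second smallest element of $T$. If $j\ge k-b$, all singletons from $T\setminus\{i\}$ are columns. Otherwise $2\le k-b+1-j\le|T|-1$. Then each element of $T\setminus\{i\}$ lies, together with $j$, in a subset of $T\setminus\{i\}$ of size $k-b+1-j$, and this subset is a column.

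It follows that

$$\langle R,T\rangle\text{ is essential}\iff R\cap T=\{\min T\}.\tag{2}$$

Fix $i\le k-b$. The map $T\mapsto G_T=\{i+1,\dots,k\}\setminus T$ is a bijection between the columns with minimum $i$ and the $b$-element subsets of $\{i+1,\dots,k\}$. Each such subset has $b$ subsets of size $b-1$. Each $(b-1)$-element subset has $k-i-b+1\le b$ supersets of size $b$. By Hall's theorem there is an injection $\varphi_i$ that sends each $G_T$ to one of its $(b-1)$-element subsets. Put $R_T=\{i\}\cup\varphi_i(G_T)$. By (2), $\langle R_T,T\rangle$ is essential.

Suppose that a rectangle in $\mathcal E(I)$ covers $\langle R_T,T\rangle$ and $\langle R_{T'},T'\rangle$ with $T\ne T'$. Then $\min T'\in R_T$ and $\min T\in R_{T'}$, so $T$ and $T'$ have the same minimum $i$. Now (2) gives

$$\varphi_i(G_T)\cup\varphi_i(G_{T'})\subseteq G_T\cap G_{T'}.$$

The left side has at least $b$ elements and the right side at most $b-1$, a contradiction. Therefore

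$$\operatorname{rank}_B(\mathcal E(I))\ge\sum_{i=1}^{k-b}\binom{k-i}{b}=\binom{k}{b+1}=(1-O(1/k))M_k.\qquad\square$$

### 3.2. Exact Decompositions by Seeded Concepts

One concept of $I$ may extend many seeds, so $s_0(I)$ can be smaller than $\operatorname{rank}_B(\mathcal E(I))$. In the worst case this saves at most a constant factor.

**Theorem 2.** *For $k\ge4$ we have $s(k,0)\ge M_{k-2}\ge M_k/4$. Hence $s(k,0)=\Theta(2^k/\sqrt k)$.*

*Proof.* The upper bound follows from (1) and Theorem 1.

Let $|K|=k-2$ and let $*,\circ$ be two further elements. Let $A$ range over the subsets of $K$ of size $\lfloor|K|/2\rfloor$. Consider the intersection matrix with

- rows $A^*=A\cup\{*\}$ and $A^\circ=A\cup\{\circ\}$;
- columns $\{t\}$ for $t\in K$, the column $\{\circ\}$, and columns $c_A=(K\setminus A)\cup\{*\}$.

Column $c_A$ has a single 0, in row $A^\circ$.

Rows with different sets $A$ are incomparable because of the columns $\{t\}$. The rows $A^*$ and $A^\circ$ are incomparable because of $c_A$ and $\{\circ\}$. A column $\{t\}$ with $t\in K$ contains no other column, so all its 1s are essential. For $t\in K\setminus A$, column $\{t\}$ is properly contained in column $c_A$. Hence $c_A$ has no essential entry outside row $A^*$.

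Let $\langle C,D\rangle$ be a seed, and suppose that $\langle E,F\rangle\in\mathcal I_{C,D}$ covers $\langle A^*,c_A\rangle$. Then row $A^*$ has 1s in all columns of $D$.

If $D$ contained no column $c_B$, it would consist of columns $\{t\}$ with $t\in A$. Maximality of the seed would give $A^\circ\in C\subseteq E$, which is impossible because $c_A\in F$. So $D$ contains some $c_B$. Then $C\subseteq\{B^*\}$, and by maximality $D$ contains $\{t\}$ for every $t\in B$. This forces $A=B$.

Thus a seeded concept covers at most one of the $M_{k-2}$ entries $\langle A^*,c_A\rangle$, all of which equal 1. $\square$

**Remark 1.** By [5, Theorem 5], an optimal decomposition can always be found in the intervals of single essential entries. Theorem 2 shows that this fails for the intervals of maximal essential rectangles. The informal motivation in [5, Section 4] assumes that a group of essential entries covered by a concept extends to a seed covered by the same concept. The entries $\langle A^*,c_A\rangle$, which all lie in one rectangle, are a counterexample. The correctness of GreEss does not depend on that assumption.

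### 3.3. From-Below Approximations by Seeded Concepts

The entries that cause the difficulty in Theorem 2 form an exponentially small fraction of the 1s. To see how much is gained by allowing an error, we need a lemma on sets and lists.

Let $X,Y,K$ be finite sets. Suppose that each $i\in X$ carries a set $A_i\subseteq K$ and each $j\in Y$ carries a list $B_j$ of distinct elements of $K$. Different indices may carry the same set or list. Call $\langle i,j\rangle$ a *hit* if $B_j$ contains an element of $A_i$. The first such element of $B_j$ is the *value* of the hit.

**Lemma 1.** *Let $|K|=k$, let $\ell\ge2$ be real, and let $H$ be the set of hits. There are at most $2^{112\sqrt{k\ell}}$ pairwise disjoint sets $C\times D$, each consisting of hits of a single value, that cover all but at most $2^{-\ell}|H|$ hits.*

*Proof.* We use induction on $k$. If $k\le64\ell$, group the rows by their sets $A_i$, and within each group split the hits by value. This covers all hits with at most $k2^k\le2^{16\sqrt{k\ell}}$ rectangles.

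Now let $k>64\ell$ and put

$$q=\lceil\sqrt{k\ell}\,\rceil\le2\sqrt{k\ell}<k/4,\qquad\rho=\lfloor k/q\rfloor,\qquad\eta=2^{-\ell-3}.$$

For $V\subseteq K$, let $P_j(V)$ be the list of the first $q$ elements of $B_j$ that lie in $V$, or of all of them if there are fewer. Call $j$ *$V$-long* if $P_j(V)$ has $q$ elements.

*Step 1: grouping the rows.* For each $V$ that has long columns, draw an infinite sequence of uniformly random $V$-long columns. All draws are independent. For a row $i$, start with $V=K$ and repeat the following.

> Stop if there are no $V$-long columns, or if less than an $\eta$-fraction of them satisfy $P_j(V)\cap A_i=\emptyset$. Otherwise take the first $j$ in the sequence for $V$ that satisfies this condition, record its position in the sequence, and replace $V$ by $V\setminus P_j(V)$.

We always have $A_i\subseteq V$, and there are at most $\rho$ rounds. Each round uses a fresh sequence, so its recorded position has conditional expectation at most $1/\eta$. By Markov's inequality, the sum of the positions exceeds $\rho/\eta^2$ with probability at most $\eta$. We may therefore fix the sequences so that the rows for which this happens contain at most $\eta|H|$ hits. Discard these rows.

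The recorded positions determine the final set $V$. Their partial sums form a set of at most $\rho$ positive integers not exceeding $\rho/\eta^2$. Grouping the remaining rows by their final $V$ thus gives at most

$$(\mathrm e/\eta^2)^\rho\le2^{6\ell\rho}\le2^{6\sqrt{k\ell}}$$

groups.

*Step 2: shortening the lists.* In the group with final set $V$, replace each $B_j$ by $P_j(V)$. This creates no hits. Since $A_i\subseteq V$, a hit that survives keeps its value, and a hit is lost only if $j$ is $V$-long and $P_j(V)\cap A_i=\emptyset$. By the stopping rule, such columns form less than an $\eta$-fraction of the long columns, and all other long columns give hits in row $i$. So each row loses at most an $\eta/(1-\eta)\le2\eta$ fraction of its hits. Steps 1 and 2 together lose at most $3\eta|H|\le2^{-\ell-1}|H|$ hits.

*Step 3: grouping the columns.* Split $K$ into $4q$ parts of size at most $\lceil k/(4q)\rceil$. For each group of rows, group the columns by the union $W$ of the parts that $P_j(V)$ meets. There are at most $2^{4q}\le2^{8\sqrt{k\ell}}$ groups, and $|W|\le k/4+q\le k/2$.

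Apply the induction hypothesis to each resulting submatrix, with ground set $W$, sets $A_i\cap W$, lists $P_j(V)$ and parameter $\ell+1$. The submatrices are disjoint, so at most $2^{-\ell-1}|H|$ further hits are lost. Since $\ell\ge2$, we have $\sqrt{k(\ell+1)/2}\le\frac78\sqrt{k\ell}$. The logarithm of the total number of rectangles is therefore at most $(6+8+98)\sqrt{k\ell}$. $\square$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$ and all $\delta$ with $2^{-k}\le\delta\le1/2$,*

$$2^{\,c\sqrt{k\log(1/\delta)}}\le s(k,\delta)\le2^{\,224\sqrt{k\log(2/\delta)}}.$$

*In the upper bound, the seeds can be chosen so that every choice of one concept from each of their intervals achieves the required coverage.*

*Proof.* **Upper bound.** The idea is to move from a 1 to an essential entry in two steps, first to a minimal column and then to a minimal row. Lemma 1 performs each step on large rectangles at once.

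Let the rectangles $X_t\times Y_t$, $t=1,\dots,k$, cover the 1s of $I$, and put $\ell=\log(2/\delta)\ge2$. Give row $i$ the set $A_i=\{t: i\in X_t\}$. For a column $j$, enumerate the columns contained in it in order of non-decreasing size. For each of them in turn, append to $B_j$ all $t$ not yet listed for which that column contains $X_t$.

Every column is the union of the sets $X_t$ it contains. So the hits are exactly the 1s of $I$. Moreover, if $\langle i,j\rangle$ has value $t$, then the column $\hat j$ that contributed $t$ to $B_j$ is the first enumerated column containing $i$. Thus $\hat j$ depends only on $j$ and $t$, is contained in column $j$, and is minimal among the columns containing $i$.

By Lemma 1, at most $2^{112\sqrt{k\ell}}$ disjoint rectangles of constant value cover all but at most $(\delta/2)\|I\|$ of the 1s. Fix one of them, $C\times D$. In it, $\hat j$ depends only on $j$.

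Apply the same argument to $C\times D$ with rows and columns interchanged. Now $j\in D$ carries the set $\{t:\hat j\in Y_t\}$, and $i\in C$ carries the list built from all rows of $I$ contained in row $i$. Every pair is a hit. We obtain at most $2^{112\sqrt{k\ell}}$ rectangles $C'\times D'$ that cover all but at most a $\delta/2$ fraction of $C\times D$. In each of them, every row $i\in C'$ contains a row $\hat i$ which, for every $j\in D'$, is minimal among the rows containing $\hat j$.

A column properly contained in $\hat j$ does not contain $i$, so it does not contain $\hat i$ either. Therefore $\langle\hat i,\hat j\rangle$ is essential for all $i\in C'$ and $j\in D'$. Extend this rectangle of essential entries to a seed, and let $\langle E,F\rangle$ be any concept in its interval. Since $\hat i\in E$ and row $i$ contains row $\hat i$, we have $i\in E$. Likewise $j\in F$. So $\langle E,F\rangle$ covers $C'\times D'$.

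Altogether we use at most $2^{224\sqrt{k\ell}}$ seeds and leave at most $\delta\|I\|$ of the 1s uncovered.

**Lower bound.** Now put $\ell=\log(1/\delta)\in[1,k]$ and

$$h=\lfloor(k-1)/3\rfloor,\qquad a=\lfloor\sqrt{h\ell}/16\rfloor,\qquad N=\binom ha.$$

For large $k$ we have $h\ge k/4$ and $2\le a\le h/8$. Let $|K|=h$. We define a symmetric matrix $I$ indexed by the $a$-element subsets of $K$ and by symbols $u_t,g_t$ for $t\in K$:

$$\begin{array}{c|ccc}
 & B & u_t & g_t\\\hline
A & 1 & [t\in A] & [t\notin A]\\
u_s & [s\in B] & [s=t] & 0\\
g_s & [s\notin B] & 0 & 1
\end{array}$$

The upper left block is one rectangle. For each $t$, one rectangle covers all 1s in row $u_t$ and column $u_t$. The rows and columns $g_t$ take $2h$ more. Hence $\operatorname{rank}_B(I)\le3h+1\le k$.

Row $u_t$ is properly contained in row $A$ when $t\in A$, and there are no other containments between rows. Indeed, the columns $u_t,g_t$ exclude all others except those between two rows $g_s,g_t$, and the columns $B$ exclude these. The same holds for columns by symmetry. So the essential entries are:

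- the pairs $\langle A,B\rangle$ with $A\cap B=\emptyset$, which we call *disjoint pairs*;
- the entries $\langle u_t,u_t\rangle$;
- all 1s in the rows and columns $g_t$.

We claim that a seeded concept covers at most $4^{-a}N^2$ disjoint pairs. Let $\langle C,D\rangle$ be a seed, and let $\langle E,F\rangle\in\mathcal I_{C,D}$ cover some disjoint pair $\langle A_0,B_0\rangle$.

Suppose $u_t\in C$. Then $D\subseteq\{u_t\}$. If $D$ were empty, $C$ would contain all rows, although column $B_0$ has a 0. So $u_t$ lies in both $E$ and $F$, which gives $t\in A_0\cap B_0$, a contradiction. Thus $C$ contains no $u_t$, and by symmetry neither does $D$.

Let $W$ be the union of the sets $A\in C$. For $t\notin W$, every row of $C$ has an essential entry in column $g_t$, so $g_t\in D$. For $t\in W$, no set $B\in D$ contains $t$, because $C\times D$ consists of essential entries. Hence $g_t\in C$. It follows that all sets $A\in E$ lie inside $W$, and all sets $B\in F$ avoid $W$. With $w=|W|$, the number of covered pairs $\langle A,B\rangle$ is at most

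$$\binom wa\binom{h-w}a\le N^2\Big(\frac wh\Big)^a\Big(1-\frac wh\Big)^a\le4^{-a}N^2.$$

This proves the claim.

There are $pN^2$ disjoint pairs. Using $1-x\ge4^{-x}$ for $0\le x\le1/2$, we get

$$p=\prod_{j=0}^{a-1}\Big(1-\frac a{h-j}\Big)\ge\Big(1-\frac{8a}{7h}\Big)^a\ge2^{-3a^2/h}.\tag{3}$$

By the choice of $a$, this gives both $p\ge2^{-a}$ and $p\ge\delta^{1/4}$. The latter implies $\delta\le2^{-3/4}p<0.6p$. For large $k$ we also have $\|I\|=(N+h)^2+h\le1.25N^2$. So $\delta\|I\|\le\frac34pN^2$, and at least $pN^2/4$ disjoint pairs must be covered. Consequently

$$s_\delta(I)\ge p\,4^a/4\ge2^{a-2}\ge2^{c\sqrt{k\ell}}$$

for a suitable $c>0$ and all large $k$. $\square$

**Remark 2.** The same construction limits the coverage achieved by the first few factors. Fix $\gamma\in(0,1)$ and take $a=\lfloor\theta\sqrt h\rfloor$, where $\theta>0$ satisfies $2^{-3\theta^2}\ge1-\gamma/2$. By (3), covering a fraction $\gamma$ of the 1s requires covering at least $(\gamma/2-o(1))N^2$ disjoint pairs. This takes $2^{\Omega_\gamma(\sqrt k)}$ seeded concepts. Yet one unrestricted concept, extending the upper left block, covers a fraction $1-o(1)$ of the 1s.

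## 4. GreEss: The Worst Case

We recall the part of GreEss [5, Algorithms 1 and 2] that we need. A set of columns *generates* the seed whose extent consists of the rows with essential entries in all these columns. The *block* of a seed $\langle C,D\rangle$ is $C^{\uparrow\downarrow}\times D^{\downarrow\uparrow}$. Its *score* is the number of entries of the block that lie in a set $U$, which initially consists of all essential entries.

While $U\neq\emptyset$, the procedure ComputeIntervals performs the following round.

1. It takes a seed of largest score among those generated by one column.
2. As long as adding one column to the intent can generate a seed of strictly larger score, it moves to a best such seed.
3. It outputs the current seed and removes its block from $U$.

GreEss then selects at most one concept from the interval of each output seed. With prescribed error $0$, it returns an exact decomposition. Our bounds hold for every way of breaking ties and making this selection.

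**The construction.** Let $r\ge2$ and $N\ge3$. We need a family $\mathcal S$ of $N$ sets, each of size $L=O(\log N)$, whose union $Z$ has $O(\log N)$ elements, such that for distinct $S,S'\in\mathcal S$,

$$|S\cap S'|<L/4,\quad\text{and no third member of }\mathcal S\text{ contains }S\cap S'.\tag{4}$$

Take the graphs of $N$ independent random functions $\{1,\dots,L\}\to\{1,\dots,256\}$. A pair violates (4) with probability at most $2^L256^{-L/4}=2^{-L}$, and an ordered triple with probability $(1-255/256^2)^L$. A union bound gives the family.

Next take a complete bipartite graph with $r$ vertices on each side. Split it into perfect matchings of *levels* $1,\dots,r$, and replace each edge of level $\lambda$ by $2^\lambda$ parallel edges. Such geometric weights are familiar from bad instances of greedy set cover [15]. Let $H_v$ be the set of edges at a vertex $v$.

For each $z\in Z$, the matrix $I$ has rows $u_z$, $g_z$ and $(z,e)$, where $e$ ranges over the edges. We call $z$ the *index* of these rows. The columns are $d_y$ and $c_y$ for $y\in Z$, and the *main columns* $(S,v)$ for $S\in\mathcal S$ and vertices $v$:

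$$\begin{array}{c|ccc}
 & (S,v) & d_y & c_y\\\hline
(z,e) & [z\notin S\text{ or }e\in H_v] & [y=z] & [y\ne z]\\
u_z & [z\notin S] & [y=z] & [y\ne z]\\
g_z & [z\in S] & 0 & [y\ne z]
\end{array}$$

Every column is a union of columns $d_z$, singletons $\{g_z\}$ and sets $Z\times H_v$. Hence

$$\operatorname{rank}_B(I)\le2|Z|+2r.\tag{5}$$

Rows with different indices are incomparable because of the columns $c_y$. Among rows with the same index, the only proper containments are those of $u_z$ in $(z,e)$. Among columns, the only proper containments are those of $d_z$ in $(S,v)$ for $z\notin S$, and of $d_z$ in $c_y$ for $y\ne z$. Here $c_y$ and $(S,v)$ are incomparable because $(S,v)$ contains rows of every index but never both $u_z$ and $g_z$.

The essential entries are therefore the entries $\langle u_z,d_z\rangle$, all 1s in the rows $g_z$, and the *hard entries* $\langle(z,e),(S,v)\rangle$ with $z\in S$ and $e\in H_v$.

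For $S\in\mathcal S$ and adjacent vertices $v,w$, the hard entries in the rows $S\times(H_v\cap H_w)$ and the columns $(S,v),(S,w)$ form a *cell*. The $Nr^2$ cells partition the hard entries, and a cell of level $\lambda$ has $L2^{\lambda+1}$ entries. The seed generated by the two columns of a cell is its *cell seed*. A seed is *idle* if its extent contains no row $(z,e)$.

**Lemma 2.**

(a) *No concept in the interval of an idle seed covers a hard entry.*

(b) *Let a seed have extent $(T\times H')\cup\{g_z:z\in T\}$, where $T=S\cap S'\ne\emptyset$ and $H'=H_v\cap H_w\ne\emptyset$. We allow $S=S'$ and $v=w$. Then its block lies in the rows with index in $T$ and the columns $\{S,S'\}\times\{v,w\}$.*

(c) *A concept in the interval of a cell seed covers no hard entry outside that cell.*

*Proof.* Let the seed be $\langle C,D\rangle$.

(a) Suppose that a concept in its interval covers a hard entry $\langle(z,e),(S,v)\rangle$. If $u_y\in C$, then $D\subseteq\{d_y\}$, and $D\neq\emptyset$ because $C\ne X$. Thus $y=z$. But $u_z$ has a 0 in column $(S,v)$, a contradiction.

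So $C$ consists of rows $g_y$, and $y\in S$ for each of them. By maximality, $D$ contains $(S,x)$ for every vertex $x$. This is impossible, because row $(z,e)$ has a 0 in column $(S,x)$ when $x$ is not an end of $e$.

(b) Let $(S'',x)\in C^\uparrow$. The rows $g_z$ give $T\subseteq S''$, so $S''\in\{S,S'\}$. Then $H'\subseteq H_x$, so $x\in\{v,w\}$.

Since $C$ contains a row $(z,e)$, the intent $D$ consists of such main columns. Hence $D^\downarrow\supseteq Z\times H'$. No column $c_y$ or $d_y$ contains this set, so $D^{\downarrow\uparrow}$ consists of main columns in $C^\uparrow$. Finally, $c_y\in C^\uparrow$ for each $y\notin T$, so all rows of $C^{\uparrow\downarrow}$ have their index in $T$.

(c) By the proof of (b), the only main columns of such a concept are $(S,v)$ and $(S,w)$. A row $(z,e)$ with $z\in S$ has 1s in both only if $e\in H_v\cap H_w$. $\square$

**Lemma 3.** *On this matrix, ComputeIntervals outputs only idle seeds and cell seeds.*

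*Proof.* Assume that this holds for all previous rounds. By Lemma 2, the hard entries in $U$ form a union of cells. The block of a cell seed includes all 1s that its two columns have in the rows $g_z$. So a main column that meets $U$ also meets a cell contained in $U$.

Extents only shrink during a round. We may therefore assume that no seed chosen in the present round is idle. The round then starts with a main column $(S,v)$. By Lemma 2(b), its score $\sigma>0$ is the number of entries of $U$ in this column, and no main column has more.

Let $\lambda$ be the highest level of a cell in $U$ that meets this column, and let $(S,w)$ be the other column of that cell. Then $\sigma\le L(1+2+\dots+2^\lambda)$. Adding $(S,w)$ gives a cell seed with score at least

$$L2^{\lambda+1}\ge\sigma+L.\tag{6}$$

There are two other kinds of non-idle extension.

*Another cell seed.* If its cell is no longer in $U$, its score is at most $2L$. Otherwise its level is below $\lambda$, so $\lambda\ge2$ and its score is at most $2L+L2^\lambda$. Both bounds are smaller than $L2^{\lambda+1}$.

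*An extension by a column $(S',x)$ with $S'\ne S$.* By Lemma 2(b), the block lies in at most four main columns and in rows with index in $S\cap S'$. Each main column has at most $\sigma$ hard entries in $U$, spread evenly over $L$ indices. It also has at most one further essential entry per index. By (4), the score is at most

$$4\,|S\cap S'|\,(\sigma/L+1)<\sigma+L.\tag{7}$$

So the procedure moves to the cell seed of $(S,v)$ and $(S,w)$. Any further non-idle extension adds a column $(S',v)$ or $(S',w)$ with $S'\ne S$. Lemma 2(b) and the bound (7) apply to it as well, so by (6) it is rejected. The round outputs the cell seed. $\square$

**Theorem 4.** *Consider GreEss with prescribed error $0$ on non-zero matrices with at most $n$ rows and at most $n$ columns, where $n\ge4$.*

(a) *It returns at most $2n\ln n+1$ factors, and at most $(2n\ln2+1)\operatorname{rank}_B(I)$ factors.*

(b) *For every sufficiently large $n$, there is such a matrix of Boolean rank $O(\log n)$ on which it returns at least $(\frac18-o(1))\,n\log n$ factors, however ties are broken.*

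*In particular, its worst-case approximation ratio is $\Theta(n)$.*

*Proof.* (a) Let $k=\operatorname{rank}_B(I)$. The matrix has $m\le\min\{n,2^k\}$ distinct columns. The seed generated by a column covers all essential entries in that column and in its copies. So each round removes at least $|U|/m$ entries from $U$. Initially $|U|\le n^2$, so there are at most $2m\ln n+1$ rounds. Both bounds follow, since $\min\{n,2^k\}/k\le n/\log n$.

(b) Use the construction with $r=\lfloor\frac12\log n\rfloor$ and $N=\lfloor n/(4r)\rfloor$. The matrix has at most $|Z|\,r2^{r+1}=O(\sqrt n\log^2n)$ rows and $2rN+2|Z|\le n/2+O(\log n)$ columns. By (5), its Boolean rank is $O(\log n)$. By Lemmas 2 and 3, each selected concept covers hard entries of at most one cell. An exact decomposition therefore uses at least $Nr^2=(\frac18-o(1))\,n\log n$ of them. $\square$

Thus GreEss can use more factors than the trivial decomposition into columns, by a factor of order $\log n$.

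**Remark 3.** Parallel edges give identical rows, but the lower bound does not depend on this. Label the edges by distinct sets of equal size from a universe of $O(\log n)$ labels. For each label $\beta$, add a column with 1s in the rows $(z,e)$ whose edge carries $\beta$, and in one new row that has no other 1. All rows and columns are now distinct, and the Boolean rank is still $O(\log n)$. The old essential entries are unchanged, and the only new ones are the 1s in the new rows. These generate idle seeds whose intervals cover no hard entry, and they lie in none of the blocks of Lemma 2(b). So the scores in the proof of Lemma 3 are unaffected, and Theorem 4(b) also holds for matrices without repeated rows or columns.

## 5. Conclusions

We determined the worst case of the rank estimate of [5] asymptotically. We determined the worst-case number of seeded factors for exact decomposition, and the approximation ratio of GreEss, up to constant factors. For approximate decomposition we determined the number of seeded factors up to a constant factor in the exponent.

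Our matrices are specially constructed and do not conflict with the good experimental results in [5]. They show that an algorithm which always uses polynomially many factors in terms of the Boolean rank must admit concepts that are not seeded, even if it has to cover only a fixed fraction of the 1s.

Two questions remain. First, Theorems 1 and 2 place $s(k,0)/M_k$ between $1/4$ and $1+o(1)$, and its asymptotic value is unknown. Second, the upper bound in Theorem 3 starts from a decomposition of $I$ with $k$ factors. It would be interesting to know whether comparably good seeds can be found efficiently from $I$ alone.

## References

[1] A. Andoni, S. Jiang, O. Weinstein, A framework for building data structures from communication protocols, arXiv:2506.20761.

[2] F. Avellaneda, R. Villemaire, Delegation-relegation for Boolean matrix factorization, Proc. AAAI 2024.

[3] L. Babai, P. Frankl, J. Simon, Complexity classes in communication complexity theory, Proc. FOCS 1986, 337–347.

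[4] R. Belohlavek, J. Outrata, M. Trnecka, Factorizing Boolean matrices using formal concepts and iterative usage of essential entries, Information Sciences 489 (2019), 37–49.

[5] R. Belohlavek, M. Trnecka, From-below approximations in Boolean matrix factorization: geometry and new algorithm, arXiv:1306.4905.

[6] R. Bottesch, D. Gavinsky, H. Klauck, Correlation in hard distributions in communication complexity, arXiv:1508.05189.

[7] D. de Caen, D. A. Gregory, N. J. Pullman, The Boolean rank of zero-one matrices, Proc. Third Caribbean Conference on Combinatorics and Computing, 1981, 169–173.

[8] P. Chalermsook, S. Heydrich, E. Holm, A. Karrenbauer, Nearly tight approximability results for minimum biclique cover and partition, Proc. ESA 2014.

[9] L. S. Chandran, D. Issac, A. Karrenbauer, On the parameterized complexity of biclique cover and partition, Proc. IPEC 2016.

[10] B. Ganter, C. V. Glodeanu, Ordinal factor analysis, Proc. ICFCA 2012.

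[11] J. Håstad, A. Wigderson, The randomized communication complexity of set disjointness, Theory of Computing 3 (2007), 211–219.

[12] Z. Hunter, A. Milojević, B. Sudakov, I. Tomon, Disjoint pairs in set systems and combinatorics of low rank matrices, arXiv:2411.13510.

[13] Z. Hunter, A. Milojević, B. Sudakov, I. Tomon, Communication complexity of disjointness under product distributions, arXiv:2603.19490.

[14] D. I. Ignatov, A. Yakovleva, On suboptimality of GreConD for Boolean matrix factorisation of contranominal scales, Proc. FCA4AI 2021.

[15] D. S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. System Sci. 9 (1974), 256–278.

[16] D. J. Kleitman, Extremal properties of collections of subsets containing no two sets and their union, J. Combin. Theory Ser. A 20 (1976), 390–392.
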